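# RELIABILITY OF DATA-CONSISTENT PREDICTOR MODELS: AN ELEMENTARY PROOF BASED ON DIMENSION COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short, self-contained proof of the reliability theorem of Calafiore, Campi and El Ghaoui for interval predictors described by polynomial inequalities. The proof has three elements: an *average* over exchanges of data, the *maximization* of a function on each sign cell, and a *count of monomials*. It uses no VC dimension, concentration inequality, or theorem of algebraic geometry or differential topology. The resulting certificate holds simultaneously for all consistent models and is sharper than the original one.

**Keywords:** Identification, Interval models, Sign patterns, Polynomial method.

## 1. INTRODUCTION

An interval predictor assigns to each regression vector a range of possible outputs. It is identified by selecting, within a given family, a model whose intervals contain all the observed outputs. How likely is such a model to contain the next output as well? The main result of (Calafiore *et al.*, 2002), their Theorem 3, gives a distribution-free answer when consistency is expressed by polynomial inequalities.

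That result is deduced from two substantial theorems: the uniform convergence bound of (Vapnik and Chervonenkis, 1971), and the VC-dimension estimate of (Karpinski and Macintyre, 1997) as refined in (Vidyasagar, 1997). A more direct known route combines double sampling, see (Blumer *et al.*, 1989), with the bound of (Warren, 1968) on sign patterns of polynomials, used as in (Goldberg and Jerrum, 1995). The difficulty then lies in Warren's theorem, whose usual proofs require a reduction to nonsingular varieties, a count of connected components, and Bézout's theorem. The linear algebra argument of (Rónyai *et al.*, 2001) treats zero patterns but not signs, as noted in (Basu *et al.*, 2009).

The aim of this note is to prove the whole result from first principles. Compared with these routes, there are two savings:

i) Sign patterns are counted by comparing the dimensions of two spaces of polynomials. No variety has to be smooth, and no critical point has to be nondegenerate.

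ii) The count is turned into a certificate by estimating a single expectation from above and from below.

Several ideas come from earlier work. The argument in ii) is a variant of known exponential symmetrization arguments, see (Catoni, 2004) and especially (Portier, 2026), where essentially the same moment is computed. Placing a critical point of a weighted product of the polynomials in each region is also known. The closest work is (Breiding *et al.*, 2024), where these points are counted using the algebro-geometric bound of (Catanese *et al.*, 2006). Obtaining an algebraic relation by counting monomials is a classical device, associated with Perron. It is used in (Wooley, 1996), together with a lifting step, to count nonsingular solutions of polynomial systems; see also (Bafna *et al.*, 2021).

The step that appears to be new is to write the critical point equations as a polynomial system, affine in auxiliary multipliers, whose right-hand side may be chosen freely in an open set. A count of monomials then suffices to bound the number of sign patterns.

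## 2. INTERVAL MODELS AND CONSISTENCY

Let $x(k)=(\varphi(k),y(k))\in X=\mathbb{R}^{n+1}$ be i.i.d. regressor–output pairs with an arbitrary law, and let $\mathbf{x}=(x(1),\dots,x(N))$ be the observed data. A model is specified by a parameter $\omega$ in a set $\Omega\subseteq\mathbb{R}^m$ (the source paper writes $n_\omega$ for $m$). Its consistency function $h(x,\omega)$ equals one if $y$ lies in the interval predicted from $\varphi$, and zero otherwise. As in equation (8) of the source paper, the case of interest is

$$h(x,\omega)=1\iff \tau_1(x,\omega)>0,\ \dots,\ \tau_t(x,\omega)>0, \tag{1}$$

where the $\tau_i$ are polynomials of degree at most $g$, with $g\ge1$. This formula defines $h$ for all $\omega\in\mathbb{R}^m$.

*Definition 1.* The parameter $\omega$ is *consistent* with $\mathbf{x}$ if $h(x(k),\omega)=1$ for $k=1,\dots,N$. Its *reliability* is

$$R(\omega)\doteq\mathrm{Prob}\{h(x,\omega)=1\},$$

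where $x$ is a new, independent observation.

An optimal data-consistent model (ODCM) minimizes some measure of size among the consistent members of $\Omega$. Only its consistency will be used.

*Definition 2.* A *pattern* of $h$ on points $x_1,\dots,x_M\in X$ is a vector of the form $(h(x_1,\omega),\dots,h(x_M,\omega))$, with $\omega\in\mathbb{R}^m$.

## 3. A DIMENSION-COUNTING APPROACH TO MODEL RELIABILITY

The first theorem of this section reduces reliability to a count of patterns, and the second provides the count. The third is the main result.

**Theorem 1.** Let $h:X\times\mathbb{R}^m\to\{0,1\}$ be Borel, with at most $\Pi$ patterns on any $2N$ points. Let $\hat\omega:X^N\to\mathbb{R}^m$ be Borel, and let $0<\epsilon<1$. Then the event

$$F\doteq\{\hat\omega(\mathbf{x})\text{ is consistent with }\mathbf{x},\text{ and }R(\hat\omega(\mathbf{x}))\le1-\epsilon\}$$

has probability at most $\Pi\,(1+\epsilon)^{-N}$.

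**Proof.** Let $\mathbf{x}'$ be an independent copy of $\mathbf{x}$, and set

$$Z\doteq\prod_{k=1}^N\Big(1+h\big(x(k),\hat\omega(\mathbf{x})\big)-h\big(x'(k),\hat\omega(\mathbf{x})\big)\Big)\ \ge0 .$$

On $F$ we have $E[Z\mid\mathbf{x}]=(2-R(\hat\omega(\mathbf{x})))^N\ge(1+\epsilon)^N$. It is therefore enough to show that $E[Z]\le\Pi$.

For $\sigma\in\{-1,1\}^N$, let $Z_\sigma$ be the value of $Z$ after $x(k)$ and $x'(k)$ are exchanged for every $k$ with $\sigma_k=-1$. Exchanges preserve the joint law, so $E[Z_\sigma]=E[Z]$. Let $T$ be the set of patterns $(a,b)\in\{0,1\}^N\times\{0,1\}^N$ of $h$ on $(\mathbf{x},\mathbf{x}')$. Then

$$Z_\sigma\le\sum_{(a,b)\in T}\ \prod_{k=1}^N\big(1+\sigma_k(a_k-b_k)\big),$$

because all terms are nonnegative and $Z_\sigma$ is one of them. Each product has average one over $\sigma$. Hence $2^{-N}\sum_\sigma Z_\sigma\le\Pi$ pointwise, and taking expectations gives $E[Z]\le\Pi$. □

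**Theorem 2.** Let $f_1,\dots,f_s$ be real polynomials in $\omega\in\mathbb{R}^m$ of degree at most $g$, with $g\ge1$. As $\omega$ varies, the set $\{i:f_i(\omega)>0\}$ takes at most

$$B\doteq g^m\binom{m+s}{m}$$

different values.

**Proof.** Select one point $\omega$ for each value of this set. Subtract from all the $f_i$ a positive constant smaller than every positive value they take at these finitely many points. The selected points now lie in distinct cells

$$C_\sigma\doteq\{\omega:\sigma_if_i(\omega)>0\text{ for all }i\},\qquad\sigma\in\{-1,1\}^s,$$

so it suffices to bound the number of nonempty cells.

Put $\ell=m+s$ and $U=\mathbb{R}^m\times(0,\infty)^s$, and define $\Phi:\mathbb{R}^\ell\to\mathbb{R}^\ell$ by

$$\Phi(\omega,\lambda)\doteq\Big(\omega-\sum_{i=1}^s\lambda_i\nabla f_i(\omega),\ \ \lambda_1f_1(\omega),\ \dots,\ \lambda_sf_s(\omega)\Big). \tag{2}$$

The theorem follows from two claims.

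*(a) For every $v\in U$ and every nonempty cell $C_\sigma$, the equation $\Phi(\omega,\lambda)=v$ has a solution with $\omega\in C_\sigma$.*

Write $v=(c,u)$. The function

$$\exp\big(-\|\omega-c\|^2/2\big)\prod_{i=1}^s\max\{\sigma_if_i(\omega),0\}^{u_i}$$

is continuous, is positive exactly on the open set $C_\sigma$, and tends to zero at infinity. It thus attains its maximum at some $\omega\in C_\sigma$, where the gradient of its logarithm vanishes:

$$\omega-c=\sum_{i=1}^s\frac{u_i}{f_i(\omega)}\nabla f_i(\omega).$$

Taking $\lambda_i=u_i/f_i(\omega)$ proves (a).

*(b) For some $v\in U$, the equation $\Phi(\omega,\lambda)=v$ has at most $B$ solutions.*

Let $p_0,\dots,p_B$ be any monomials in $(\omega,\lambda)$ of degree at most $B$. For an integer $K$, consider the products

$$p_j\,\Phi_1^{\alpha_1}\cdots\Phi_\ell^{\alpha_\ell},\qquad 0\le j\le B,\quad\alpha_1+\dots+\alpha_\ell\le K .$$

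As $K\to\infty$, the length of this list is

$$(B+1)\binom{K+\ell}{\ell}\sim(B+1)\frac{K^\ell}{\ell!}.$$

By (2), each product has degree at most $gK+B$ in $\omega$ and at most $K+B$ in $\lambda$. The polynomials satisfying these degree bounds form a space of dimension

$$\binom{gK+B+m}{m}\binom{K+B+s}{s}\sim\frac{g^mK^\ell}{m!\,s!}=B\,\frac{K^\ell}{\ell!}.$$

For large $K$ the list is therefore linearly dependent. In other words, there are polynomials $q_0,\dots,q_B$ in $\ell$ variables, not all zero, such that

$$q_0(\Phi)\,p_0+\dots+q_B(\Phi)\,p_B\equiv0. \tag{3}$$

For each of the finitely many choices of $p_0,\dots,p_B$, fix one relation (3) and one nonzero $q_j$ in it. The product of these nonzero polynomials cannot vanish on all of the open set $U$. Choose $v\in U$ where it does not vanish.

By (3), any $B+1$ monomials of degree at most $B$ are linearly dependent as functions on $\Phi^{-1}(v)$. The polynomials of degree at most $B$, restricted to $\Phi^{-1}(v)$, thus form a space of dimension at most $B$. But such polynomials can take arbitrary values on any $B+1$ distinct points, since a product of $B$ affine functions can be made to vanish at all of them except a prescribed one. Hence $\Phi^{-1}(v)$ has at most $B$ points. □

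**Theorem 3.** Let the data be i.i.d., let $h$ be given by (1), and let $0<\epsilon<1$. With probability at least $1-\delta^*$, where

$$\delta^*\doteq g^m\binom{2Nt+m}{m}(1+\epsilon)^{-N}, \tag{4}$$

every $\omega\in\Omega$ consistent with $\mathbf{x}$ has $R(\omega)>1-\epsilon$. In particular, this holds for every ODCM. Moreover, if $d=2m\log_2(4egt)$ and $N\ge d$, then

$$\delta^*\le\Big(\frac{2N}{d}\Big)^d e^{-N\epsilon/2}\le4\Big(\frac{2eN}{d}\Big)^de^{-N\epsilon^2/8}\doteq\delta(N,\epsilon,d). \tag{5}$$

The last expression is the bound of (Calafiore *et al.*, 2002).

**Proof.** A pattern of $h$ on $2N$ points is determined by which of $2Nt$ polynomials in $\omega$ are positive. By Theorem 2, we may take $\Pi=g^m\binom{2Nt+m}{m}$ in Theorem 1.

Let $\Omega_\epsilon=\{\omega\in\Omega:R(\omega)\le1-\epsilon\}$, which we may assume nonempty, and let $\omega_1,\omega_2,\dots$ be a dense sequence in $\Omega_\epsilon$. The parameters consistent with $\mathbf{x}$ form an open subset of $\mathbb{R}^m$, so this subset meets $\Omega_\epsilon$ if and only if it contains some $\omega_j$. Let $\hat\omega(\mathbf{x})$ be the first consistent $\omega_j$, or $\omega_1$ if there is none. This rule is Borel, and $F$ is exactly the event that some member of $\Omega_\epsilon$ is consistent. Theorem 1 gives $\mathrm{Prob}(F)\le\delta^*$.

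For (5), write $d=2mL$ and $\rho=N/d\ge1$. We use only that $2^L\ge3egt$, which implies $L\ge3$, and hence $2L\le2^L$ and $m\le N$. From $\binom{M}{m}\le(eM/m)^m$ we obtain

$$\Pi\le\Big(\frac{3egtN}{m}\Big)^m\le\big(2^L\cdot2L\rho\big)^m\le2^{d}\rho^m\le(2\rho)^d. \tag{6}$$

Together with $1+\epsilon\ge e^{\epsilon/2}$, this gives (5). □

The bound (4) holds for every $N$. The condition $N\ge d$ in (5) is stated in Theorem 1 and in both corollaries of the source paper, and is implicit in its Theorem 3. It cannot simply be dropped. For example, take $y$ uniform on $[0,1]$ and the intervals $(\omega-1/8,\omega+1/8)$, so that $m=g=1$ and $t=2$. Every model has reliability at most $1/4$, although $\delta(1,1/2,d)<0.06$.

## 4. CERTIFICATES FOR ARX STRUCTURES

The source paper applies its theorem to two ARX families. Their descriptions involve non-strict inequalities, a norm, and in one case a slack variable that changes with the observation, so they are not literally of the form (1). The same argument nevertheless covers them.

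Suppose that $h$ is any Boolean combination of $t$ conditions $\tau_i(x,\omega)>0$, where each $\tau_i$ is a polynomial of degree at most $g$ in $\omega$ with coefficients that are Borel functions of $x$. This includes non-strict inequalities, by negation. The pattern count is unchanged, so Theorems 1 and 2 give confidence $1-\delta^*$ for any Borel rule returning a consistent model. By (6), the estimate (5) holds whenever $2^L\ge3egt$ and $N\ge d=2mL$.

In both corollaries, the data are i.i.d., the ODCM is selected by a Borel rule, and $z\doteq y-\varphi^T\theta$.

**Corollary 1.** (Spherical case). Consider models with parameters $\theta\in\mathbb{R}^n$ and $r,\gamma\ge0$, and with consistency condition $|z|\le\gamma+r\|\varphi\|$. If $N\ge d=2(n+2)\log_2(16e)$, the ODCM has reliability greater than $1-\epsilon$ with probability at least $1-(2N/d)^de^{-N\epsilon/2}$.

**Proof.** The condition consists of two inequalities that are affine in $(\theta,r,\gamma)$. Take $m=n+2$, $t=2$, $g=1$ and $2^L=16e$. □

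**Corollary 2.** (Ellipsoidal case). Consider models with parameters $\theta\in\mathbb{R}^n$, $P\succeq0$ and $\gamma\ge0$, and with consistency condition $|z|\le\gamma+(\varphi^TP\varphi)^{1/2}$. The same conclusion holds for $N\ge d=(n^2+3n+4)\log_2(24e)$.

**Proof.** The condition says that, for each choice of sign,

$$\pm z-\gamma\le0\quad\text{or}\quad(\pm z-\gamma)^2\le\varphi^TP\varphi .$$

These are $t=4$ inequalities of degree at most $g=2$ in $n(n+3)/2+1$ parameters. Add one unused parameter, so that $2m=n^2+3n+4$, and take $2^L=3egt=24e$. □

## 5. DISCUSSION AND FURTHER DIRECTIONS

The reliability theorem and both of its ARX corollaries have been recovered with the original values of $d$, and with $N\epsilon/2$ in place of $N\epsilon^2/8$ in the exponent. An exponent linear in $\epsilon$ is classical for consistent models (Blumer *et al.*, 1989), and the order of magnitude in Theorem 2 is Warren's. The contribution of this note is the simpler proof.

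Two features of the map (2) account for the simplification. First, claim (a) holds for *every* $v\in U$, so the count of monomials is free to choose a convenient $v$. This replaces the usual general position arguments. Second, $\Phi$ is affine in $\lambda$, which produces the binomial coefficient in $B$ without an induction over intersections of hypersurfaces. That coefficient matters: a cruder count of order $(sg)^m$ would leave in (6) a factor $m^m$, which the stated value of $d$ does not absorb.

The i.i.d. assumption enters only through Theorem 1. An extension to mixing data, as proposed in the source paper, would require a replacement for that step and could use Theorem 2 unchanged.
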